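# INTEGRABLE ADJOINT STATES FOR ELLIPTIC CONTROL PROBLEMS WITH PINCHED STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the linear quadratic distributed control of the Neumann problem for $-\Delta+1$, with a bounded source, a bounded box for the control and two arbitrary obstacles for the state. The obstacles may pinch the state anywhere away from the boundary. Instead of Slater's condition we assume that some feasible control lies uniformly inside its box. Duality then gives an adjoint state which is a priori a measure. We prove that this measure is always absolutely continuous. Nevertheless the usual decoupled optimality system may have no integrable solution, and we find the local condition on the obstacles which is necessary and sufficient for it to have one for all such data. When the state must vanish on a closed $C^{1,1}$ hypersurface, the condition means that the normal is in the little Zygmund class. It holds for a circle and for a square, and fails for a square whose corners are rounded by circular arcs.

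**Key words.** Optimal control, state constraints, convex duality, adjoint state, Zygmund class.

**AMS subject classifications.** 49K20, 49N15.

## 1. Introduction

Azé [2] obtains the adjoint state of a convex control problem as the dual variable of a perturbation of the state equation in a Banach space $Z$. His qualification condition $(S_Z)$, like those of Bergounioux [3] and Bergounioux and Tiba [4], allows the set of admissible states to have empty interior. When the controls range in a box, the natural space $Z$ consists of bounded functions, and the dual variable loses regularity. In [2, Example 2.3], with $Z=C_0(\Omega)$, the adjoint state itself is a Radon measure, and the conditions on the state and on the control remain coupled in one inequality. We ask whether, for pointwise constraints, this measure can really be singular, and whether the decoupled system can be recovered with an adjoint state in $L^1$.

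Under Slater's condition the adjoint state is a function by the theorem of Casas [5]. See [7] for further regularity, [11] for less regular states, and [6] for finitely many equality constraints. For mixed constraints, Rösch and Tröltzsch [10] remove the singular part of a multiplier in $(L^\infty)^*$ by means of the Yosida–Hewitt decomposition, using the pointwise dependence of the constraints on the control. To our knowledge, these results and their extensions do not settle the case of pure state bounds which meet on an infinite set in the presence of control bounds.

We treat this case for the Neumann problem for $-\Delta+1$. We assume that a strictly feasible control exists and that the state is not pinched on the boundary. Section 2 shows that the measure is then absolutely continuous, whatever the obstacles. Section 3 characterizes the obstacles for which the decoupled system always has an integrable solution. The only obstruction is that the control bounds may impose a hidden bound on the gradient of the state at a pinched point. Section 4 makes the criterion explicit for differentiable obstacles and for equality constraints on subdomains, manifolds and polyhedra.

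Two ideas are borrowed. The doubly logarithmic cutoff of Lemma 2.1 is due to Ahlfors [1]; see Hedberg [9] for its use in approximation by solutions of elliptic equations. Stability under removal of singular parts is the theme of the theory of nicely placed subspaces of $L^1$; see Godefroy and Lerner [8].

Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded domain with smooth boundary $\Gamma$. We write $A=-\Delta+1$, denote by $G$ its inverse under the homogeneous Neumann condition, and set $Y=G(L^\infty(\Omega))$. By elliptic regularity $Y\subset W^{2,s}(\Omega)$ for all $s<\infty$, and
$$\|Gg\|_{C^1(\overline\Omega)}\le C\|g\|_{L^{2d}}.\tag{1}$$
The space $Y$ is an algebra, stable under composition on the left with smooth functions. Every $w\in Y$ satisfies
$$\nabla w=0\quad\text{and}\quad Aw=0\qquad\text{a.e. on }\{w=0\},\tag{2}$$
and $\nabla w$ has modulus of continuity $Cr\log(1/r)$ on compact subsets of $\Omega$.

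Let $\omega(h;x,r)$ be the uniform distance on the ball $B(x,r)$ from $h$ to the affine maps. If $w\in Y$ and $|\Delta w|\le m$ in an open set $W\subset\Omega$, then, locally uniformly for $x\in W$,
$$\omega(\nabla w;x,r)\le C_d\,m\,r+O(r^2).\tag{3}$$
Indeed, in $W$ the function $w$ is a harmonic function plus the Newtonian potential of $1_W\Delta w$. On $B(x,r)$, the part of the density in $B(x,2r)$ contributes at most $C_dmr$ to the gradient, and the rest contributes at most $C_dm/r$ to the third derivatives. If $\Psi$ is smooth and $h$ is Hölder continuous with exponent $2/3$, Taylor's formula also gives
$$\omega(\Psi(h);x,r)\le|\Psi'(h(x))|\,\omega(h;x,r)+O(r^{4/3}).\tag{4}$$

We fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. We also fix a smooth kernel $\rho$, supported in the unit ball, with integral $1$ and vanishing moments of orders $1$ and $2$. Its normalized dilates are denoted by $\rho_t$, and $t_j=2^{-j}$. Finally we recall the following result of Yosida and Hewitt [13].

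**Theorem 1.1.** *Every $q\in L^\infty(\Omega)^*$ has a unique decomposition $q=q_a+q_s$ such that $q_a\in L^1(\Omega)$ and, for some measurable sets $\Omega_n$ with $|\Omega_n|\to0$, one has $\langle q_s,g\rangle=\langle q_s,1_{\Omega_n}g\rangle$ for all $g$ and $n$.*

## 2. The dual variable

### 2.1. The problem and its multipliers

Let $\psi_1,\psi_2:\overline\Omega\to[-\infty,+\infty]$ be arbitrary functions and let
$$K=\{y\in Y:\psi_1\le y\le\psi_2\text{ on }\overline\Omega\}.$$
The *pinched set* $E$ is the compact set of points of $\overline\Omega$ at which all elements of $K$ have the same value. **We assume throughout that $K\neq\emptyset$ and $E\cap\Gamma=\emptyset$.** We denote by $\Sigma$ the set of points of $E$ at which the elements of $K$ do not all have the same gradient.

The data are $f,a,b\in L^\infty(\Omega)$, $z_d\in L^2(\Omega)$ and $N>0$. With $\mathcal U_{\rm ad}=\{v:a\le v\le b\text{ a.e.}\}$, the problem is
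$$\min\Big\{J(v)=\tfrac12\|G(f+v)-z_d\|_{L^2}^2+\tfrac N2\|v\|_{L^2}^2:\ v\in\mathcal U_{\rm ad},\ G(f+v)\in K\Big\}.\tag{5}$$
Our qualification assumption is:

$(S)$ *There are a feasible control $\hat v$ and $\varepsilon_0>0$ with $a+\varepsilon_0\le\hat v\le b-\varepsilon_0$.*

It implies Azé's condition $Z\subset\mathbb R_+(A(K)-f-\mathcal U_{\rm ad})$ for $Z=L^\infty(\Omega)$. If $\operatorname{ess\,inf}(b-a)>0$ the two are equivalent, since failure of $(S)$ then allows one to separate $A(K)-f$ from $\mathcal U_{\rm ad}$.

Under $(S)$, problem (5) has a unique solution $\bar v$. Let $\bar y$ be its state and $\bar p=G(\bar y-z_d)$. A *multiplier* is an element $q\in L^\infty(\Omega)^*$ satisfying the decoupled system
$$\langle q-\bar p,A(y-\bar y)\rangle\le0\quad\text{for all }y\in K,\tag{6}$$
$$\langle N\bar v+q,v-\bar v\rangle\ge0\quad\text{for all }v\in\mathcal U_{\rm ad}.\tag{7}$$
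An *integrable adjoint state* is a multiplier belonging to $L^1(\Omega)$.

The multipliers are the subgradients at $0$ of the convex function defined on $L^\infty(\Omega)$ by
$$\pi(g)=\inf\Big\{\int_\Omega\big(\bar p\,A(y-\bar y)+N\bar v(v-\bar v)\big)dx:\ y\in K,\ v\in\mathcal U_{\rm ad},\ Ay=f+v+g\Big\}.$$
Optimality gives $\pi(0)=0$. The choice $v=\hat v-g$ bounds $\pi$ above near $0$, so $\pi$ is continuous at $0$. By the Hahn–Banach theorem, a linear form majorized by $\pi$ on a subspace $Z$ extends to a multiplier. In particular multipliers exist. For $Z=C_0(\Omega)$, these linear forms are exactly the measures $\bar\mu$ of [2, Example 2.3], which satisfy
$$\int_\Omega\big(\bar p\,A(y-\bar y)+N\bar v(v-\bar v)\big)dx\ge\int_\Omega(Ay-f-v)\,d\bar\mu\tag{8}$$
for all $(y,v)\in K\times\mathcal U_{\rm ad}$ with $Ay-f-v\in C_0(\Omega)$.

To a multiplier $q$ we associate the Radon measure $\nu\ge0$ on $\overline\Omega$ induced by $|q_s|$:
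$$\int\phi\,d\nu=\sup_{\|g\|_\infty\le1}\langle q_s,\phi g\rangle\qquad\text{for }0\le\phi\in C(\overline\Omega).$$

### 2.2. Absolute continuity

**Lemma 2.1.** *Let $S\subset\Omega$ be compact and let $u\in Y$ vanish on $S$ together with its gradient. There are $\theta_n\in C_c^\infty(\Omega)$ with values in $[0,1]$, equal to $1$ near $S$ and with supports shrinking to $S$, such that*
$$\|A(\theta_nu)-\theta_nAu\|_\infty\to0.$$
*Consequently $\int p\,A(\theta_nu)\,dx\to0$ for every $p\in L^1(\Omega)$.*

**Proof.** We may assume $S\ne\emptyset$. Let $\delta$ be a regularized distance to $S$ [12, Chapter VI]. It is smooth off $S$ and comparable to the distance, with $|\nabla\delta|\le C$ and $|D^2\delta|\le C/\delta$. Put $L=\log(1/\delta)$. Near $S$ we have $|\nabla u|\le C\delta L$ and $|u|\le C\delta^2L$.

For large $n$ set $\theta_n=1-\chi(n^{-1}\log L)$ where $0<\delta<1/e$, extended by $1$ on $S$ and by $0$ elsewhere. Then
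$$|\nabla\theta_n|\le\frac C{n\delta L},\qquad|\Delta\theta_n|\le\frac C{n\delta^2L},$$
so that $|2\nabla\theta_n\cdot\nabla u+u\Delta\theta_n|\le C/n$. The last assertion follows from (2) and dominated convergence. ∎

**Theorem 2.2.** *Assume $(S)$ and let $q$ be a multiplier. Then*

(i) $\bar v=\max(a,\min(b,-q_a/N))$ *a.e.;*

(ii) *$\nu$ is concentrated on $\Sigma$;*

(iii) *$\langle q_s,\phi\rangle=0$ for every $\phi\in C(\overline\Omega)$.*

*In particular every bounded Radon measure $\bar\mu$ satisfying (8) is absolutely continuous.*

**Proof.** *Step 1: the control condition.* Test (7) with $\bar v+1_{\Omega\setminus\Omega_n}(v-\bar v)$ and with $\bar v+1_{\Omega_n}(v-\bar v)$. In the limit we get, for all $v\in\mathcal U_{\rm ad}$,
$$\int(N\bar v+q_a)(v-\bar v)\,dx\ge0,\qquad\langle q_s,v-\bar v\rangle\ge0.$$
The first inequality gives (i). Put $\hat w=G(\hat v-\bar v)\in K-\bar y$. In the second inequality take $v=\bar v+\phi(\hat v-\bar v-\varepsilon_0g)$, where $|g|\le1$ and $\phi$ is continuous with values in $[0,1]$. Taking the supremum over $g$ yields
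$$\langle q_s,\phi A\hat w\rangle\ge\varepsilon_0\int\phi\,d\nu.\tag{9}$$

*Step 2: points outside $E$.* Put $\eta=q-\bar p$ and $p=q_a-\bar p$, so that $\eta=p+q_s$. Given $w_1,\dots,w_m\in K-\bar y$, there is a constant $C$ such that
$$|\langle\eta,Au\rangle|\le C\tau\quad\text{whenever }u\in Y,\ \tau>0,\ |u|\le\tau\max_i|w_i|.\tag{10}$$
Indeed, let $w_*=(w_1+\dots+w_m)/(m+1)$. At each point, $w_*$ is at distance at least $\max_i|w_i|/(m+1)$ from both ends of the interval spanned by $0,w_1,\dots,w_m$. Thus $w_*\pm u/((m+1)\tau)\in K-\bar y$, and (6) gives (10).

Let $\zeta\in C_c^\infty(\Omega)$ take values in $[0,1]$ and equal $1$ near $E$, and put $\theta=1-\zeta$. By compactness we can choose the $w_i$ so that $\max_i|w_i|>0$ on $\operatorname{supp}\theta$. Since
$$A(\theta Gg)=\theta g-2\nabla\theta\cdot\nabla Gg-(\Delta\theta)Gg,$$
(10) and (1) give $|\langle\eta,\theta g\rangle|\le C\|g\|_{L^{2d}}$ for $g\in L^\infty(\Omega)$. Replacing $g$ by $1_{\Omega_n}g$ and letting $n\to\infty$, we find $\langle q_s,\theta g\rangle=0$. Hence $\nu$ is concentrated on $E$.

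*Step 3: points of $E$ where $\nabla\hat w=0$.* Apply Lemma 2.1 to $\hat w$ and $S=E\cap\{\nabla\hat w=0\}$. As $\theta_n\hat w\in K-\bar y$, (6) and (9) give
$$0\ge\langle\eta,A(\theta_n\hat w)\rangle=\langle q_s,\theta_nA\hat w\rangle+o(1)\ge\varepsilon_0\nu(S)+o(1).$$
So $\nu$ is concentrated on $E\cap\{\nabla\hat w\ne0\}\subset\Sigma$, which proves (ii).

*Step 4: the remaining points.* Let $\mu$ be the measure representing $q_s$ on $C(\overline\Omega)$, so that $|\mu|\le\nu$. Put $\Phi(s)=s^2\chi(s)/2$ and $u_\tau=\phi\,\tau^2\Phi(\hat w/\tau)$, where $\phi\in C_c^\infty(\Omega)$. Then $|u_\tau|\le C\tau|\hat w|$ and
$$Au_\tau=-\phi\,\Phi''(\hat w/\tau)|\nabla\hat w|^2+O(\tau)\quad\text{in }L^\infty(\Omega).$$
As $\tau\downarrow0$ we have $\langle\eta,Au_\tau\rangle\to0$ by (10), and $\int p\,Au_\tau\,dx\to0$ by (2). Since $\hat w=0$ on $E$, we also have $\langle q_s,Au_\tau\rangle\to-\int\phi|\nabla\hat w|^2d\mu$. Therefore $|\nabla\hat w|^2\mu=0$, and Step 3 gives $\mu=0$. This is (iii).

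Finally, a measure satisfying (8) is the restriction to $C_0(\Omega)$ of a multiplier $q$, so it equals $q_a\,dx$. ∎

**Remark 1.** Assertion (iii) does not say that $q_s=0$. It shows that $q_a$ satisfies (6) for those $y\in K$ for which $A(y-\bar y)$ is continuous. The other states are the subject of the next section.

## 3. The decoupled optimality system

The relevant condition involves only the obstacles.

$(C)$ *For all $x\in E$, $y_0,y_1\in K$ and $\varepsilon>0$ there is $y\in K$ such that $|\nabla y(x)-\nabla y_1(x)|<\varepsilon$ and $|A(y-y_0)|\le\varepsilon$ a.e. in some neighborhood of $x$.*

It says that the slope of a state at a pinched point can be moved almost to any other admissible slope, at the cost of an arbitrarily small change of the control near that point. At points outside $\Sigma$ one can take $y=y_0$.

### 3.1. Two lemmas

A dyadic sum of functions with bounded Laplacians usually has a logarithmically unbounded Laplacian. The first lemma removes this logarithm without changing the sum on the zero set of $w$.

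**Lemma 3.1.** *Let $w\in Y$ and let $Q\subset\Omega$ be a compact set on which $\nabla w\ne0$. Let $g_j,e_j$, $j\ge0$, be smooth functions supported in $Q$ with*
$$|D^mg_j|\le\varepsilon t_j^{2-m},\qquad|D^me_j|\le\varepsilon t_j^{1-m}\qquad(0\le m\le4).$$
*There are smooth functions $c_j$ supported in $Q$, with $|c_j|\le C\varepsilon$, such that the functions*
$$u_j=\chi(w/t_j)\,(g_j+we_j-w^2c_j)$$
*satisfy $\sum_j\|u_j\|_{C^1}\le C\varepsilon$ and $\sum_j|\Delta u_j|\le C\varepsilon$ a.e. The constant $C$ depends only on $w$ and $Q$.*

**Proof.** We drop the index $j$. Extend $\nabla w$ and $|\nabla w|^{-2}$ from $Q$ to bounded $\frac12$-Hölder functions $P$ and $R$ on $\mathbb R^d$, and set
$$c=\tfrac12\big(\Delta g+2\nabla e\cdot(\rho_t*P)\big)(\rho_t*R).$$
Then $|D^mc|\le C\varepsilon t^{-m}$ for $m\le2$. For $U=g+we-w^2c$ we compute
$$\Delta U=\big[\Delta g+2\nabla e\cdot\nabla w-2c|\nabla w|^2\big]+(e-2cw)\Delta w+w\big(\Delta e-4\nabla c\cdot\nabla w-w\Delta c\big).$$
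On $\{|w|\le t\}$ the three terms are respectively $O(\varepsilon t^{1/2})$, $O(\varepsilon t)$ and $O(\varepsilon|w|/t)$. On the same set $|U|\le C\varepsilon t^2$ and $|\nabla U|\le C\varepsilon t$, whence $\|u\|_{C^1}\le C\varepsilon t$.

The terms of $\Delta u$ containing a derivative of $\chi$ are $O(\varepsilon)$ and vanish unless $t/2\le|w|\le t$. Hence
$$|\Delta u_j|\le C\varepsilon\big(t_j^{1/2}+|w|/t_j\big)1_{\{|w|\le t_j\}},$$
and we conclude by summing two geometric series. ∎

Given $p\in L^1(\Omega)$ and $w\in Y$, define a distribution $\alpha_w$ on $\Omega$ by
$$\alpha_w(\phi)=-\int p\,A(\phi w)\,dx.\tag{11}$$
The second lemma says that, on a set where $w$ vanishes, $\alpha_w$ depends only on the gradient of $w$.

**Lemma 3.2.** *Let $w,w_1,\dots,w_k\in Y$, $k\ge0$, be such that $\alpha_w,\alpha_{w_1},\dots,\alpha_{w_k}$ are Radon measures. Let $S\subset\Omega$ be a compact set on which all these functions vanish, the vectors $\nabla w_i$ are linearly independent, and $\nabla w=\sum_ih_i\nabla w_i$. Then $\alpha_w=\sum_ih_i\alpha_{w_i}$ on $S$.*

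**Proof.** The Gram system expresses $h_i$ as a smooth function of $\nabla w,\nabla w_1,\dots,\nabla w_k$, and this expression makes sense near $S$. Multiplying by a cutoff, we extend $h_i$ to a continuous function with compact support in $\Omega\cap\{\nabla w_i\ne0\}$. By (3) and (4), $\omega(h_i;x,r)\le Cr$ for all $x$ and small $r$.

Fix $i$ and a large $j_0$. Let $e_j=0$ for $j<j_0$, and let
$$e_{j_0}=\rho_{t_{j_0}}*h_i,\qquad e_j=(\rho_{t_j}-\rho_{t_{j-1}})*h_i\quad(j>j_0).$$
The kernels $\rho_{t_j}-\rho_{t_{j-1}}$ and their derivatives annihilate affine functions, so $|D^me_j|\le Ct_j^{1-m}$ for $m\le4$. Apply Lemma 3.1 to $w_i$ with $g_j=0$, and put
$$H^n=\sum_{j\le n}\chi(w_i/t_j)(e_j-w_ic_j)\in Y.$$
The term of index $j$ is $O(t_j)$. Thus $H^n$ converges uniformly to a continuous function $H_i$, which equals $h_i$ on $S$. By Lemma 3.1, $H^nw_i\to H_iw_i$ in $C^1$ and the Laplacians converge boundedly a.e. In particular $H_iw_i\in Y$.

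Let $\phi\in C_c^\infty(\Omega)$. Using mollifications of $\phi H^n$ as test functions in (11), we obtain by dominated convergence
$$-\int p\,A(\phi H^nw_i)\,dx=\int\phi H^n\,d\alpha_{w_i}.$$
Letting $n\to\infty$ gives $\alpha_{H_iw_i}=H_i\alpha_{w_i}$.

Set $u=w-\sum_iH_iw_i$, so that $\alpha_u=\alpha_w-\sum_iH_i\alpha_{w_i}$ is a Radon measure. On $S$ we have $\nabla(H_iw_i)=h_i\nabla w_i$, because $H_i$ is continuous and $w_i=0$. Hence $u$ and $\nabla u$ vanish on $S$. For each compact $S'\subset S$, Lemma 2.1 gives $\alpha_u(S')=\lim_n\alpha_u(\theta_n)=0$. ∎

### 3.2. The criterion

**Theorem 3.3.** *Problem (5) has an integrable adjoint state for all data satisfying $(S)$ if and only if $(C)$ holds. More precisely:*

(a) *If $(C)$ and $(S)$ hold, then $q_a$ is a multiplier whenever $q$ is.*

(b) *If $(C)$ fails, then for every $N>0$ there are $f\in A(K)$, $z_d\in C_c^\infty(\Omega)$ and a positive $\beta\in C(\overline\Omega)$ such that the problem with $a=-\beta$, $b=\beta$ satisfies $(S)$ with $\hat v=0$ and has no integrable adjoint state. If $K$ is a vector space, one can take $f=0$.*

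**Proof of (a).** By Theorem 2.2 (i), $q_a$ satisfies (7). With $p=q_a-\bar p$, it remains to show that $\int p\,Aw\,dx\le0$ for all $w\in K-\bar y$. We use (11) with this $p$.

Let $w\in K-\bar y$ and let $\phi\in C_c^\infty(\Omega)$ take values in $[0,1]$. Then $\phi w\in K-\bar y$, and $A(\phi w)-\phi Aw$ is continuous. By (6) and Theorem 2.2 (iii),
$$\alpha_w(\phi)\ge\langle q_s,\phi Aw\rangle.$$
Since nonnegative distributions are measures, $\alpha_w$ is a Radon measure, and
$$\alpha_w\ge-c\,\nu\quad\text{on every open subset of }\Omega\text{ where }|Aw|\le c.\tag{12}$$
In particular $\alpha_w\ge0$ on $\Omega\setminus E$. We claim that the same holds on $E$.

Let $T(x)$ be the span of the vectors $\nabla w(x)$, $w\in K-\bar y$. Its dimension is lower semicontinuous in $x$. Hence $E$ is a countable union of compact sets $S$, on each of which $T(x)$ has a basis $\nabla w_1(x),\dots,\nabla w_k(x)$ with fixed $w_i\in K-\bar y$. Fix such a set. By Lemma 3.2 there is a finite measure $\sigma=C\sum_i|\alpha_{w_i}|$ on $S$ such that
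$$|\alpha_u|\le|\nabla u|\,\sigma\quad\text{on }S,\text{ for all }u\in\operatorname{span}(K-\bar y).\tag{13}$$

Let $w\in K-\bar y$, $x\in S$ and $\varepsilon>0$. Condition $(C)$ with $y_0=\bar y$ provides $\tilde w\in K-\bar y$ such that $|\nabla(w-\tilde w)|\le\varepsilon$ and $|A\tilde w|\le\varepsilon$ on an open neighborhood $W$ of $x$. By (12) and (13),
$$\alpha_w=\alpha_{\tilde w}+\alpha_{w-\tilde w}\ge-\varepsilon(\nu+\sigma)\quad\text{on }S\cap W.$$
As $x$ is arbitrary, this holds on all of $S$. Letting $\varepsilon\to0$ proves the claim.

Now let $\zeta\in C_c^\infty(\Omega)$ take values in $[0,1]$ and equal $1$ near $E$. The function $A((1-\zeta)w)$ vanishes near $E$, so $q_s$ annihilates it. By the claim and (6),
$$\int p\,Aw\,dx=-\alpha_w(\zeta)+\langle q-\bar p,A((1-\zeta)w)\rangle\le0.$$

**Proof of (b).** Suppose that $(C)$ fails for $x_0,y_0,y_1,\varepsilon$. If $K$ is a vector space, we may translate and assume $y_0=0$. Put
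$$f=Ay_0,\qquad\mathcal C=A(K-y_0),\qquad v^*=A(y_1-y_0).$$
The state constraint becomes $v\in\mathcal C$, and $\mathcal C$ is a convex set containing $0$.

For $v\in\mathcal C$, let $\kappa(v)$ be the infimum of the numbers $t$ for which some $v'\in\mathcal C$ satisfies $\nabla Gv'(x_0)=\nabla Gv(x_0)$ and $|v'|\le t$ near $x_0$. The function $\kappa$ is convex and $\kappa(0)=0$. The failure of $(C)$ gives
$$\kappa(v)\ge\varepsilon\quad\text{whenever }|\nabla G(v-v^*)(x_0)|<\varepsilon.\tag{14}$$
If $\beta$ is continuous, the bound $|v|\le\beta$ implies $\kappa(v)\le\beta(x_0)$. This is the hidden constraint on the gradient. For positive $\beta\in C(\overline\Omega)$ and $t>0$ set
$$V(\beta,t)=\inf\{J(v):v\in\mathcal C,\ |v|\le\beta,\ \kappa(v)\le t\}.$$
This value is finite, convex in $t$, and nonincreasing in each argument.

*Step 1: choice of the target.* Let $s=\varepsilon/2$ and let $\beta_0\equiv s_0=\|v^*\|_\infty$. By (14), $s_0\ge\varepsilon$. By (14), (1) and interpolation between $L^2$ and $L^\infty$, there is $\delta>0$ such that $\|v-v^*\|_{L^2}\ge\delta$ for every $v$ admissible for $V(\beta_0,s)$.

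Since $G$ is self-adjoint and injective, $G(C_c^\infty(\Omega))$ is dense in $L^2(\Omega)$. We can therefore choose $z_d\in C_c^\infty(\Omega)$ so that $\nabla J(v^*)=G(y_1-z_d)+Nv^*$ has $L^2$ norm at most $N\delta/4$. For the same $v$, strong convexity gives $J(v)\ge J(v^*)+N\delta^2/4$. As $v^*$ is admissible for $V(\beta_0,s_0)$, there is $\lambda>0$ with
$$V(\beta_0,s_0)<V(\beta_0,s)-\lambda(s_0-s).$$

*Step 2: lowering the bound on a small ball.* Suppose that $0<t\le\min\beta$ and $V(\beta,t)<M$. We claim that there is $r>0$ such that $V(\beta',t)<M$ for every continuous $\beta'\ge t$ which equals $\beta$ outside $B(x_0,r)$.

Take an admissible $v$ with $J(v)<M$. After multiplying it by a factor slightly less than $1$, we may assume that $|v|\le\tau\beta$ and $\kappa(v)<\tau t$ for some $\tau<1$. Choose $v'$ as in the definition of $\kappa(v)$, with $|v'|\le\tau t$ near $x_0$. Since $x_0\in E$, the function $u=G(v'-v)$ vanishes at $x_0$ together with its gradient.

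Apply Lemma 2.1 with $S=\{x_0\}$ and put $\tilde v_n=v+A(\theta_nu)$. Then $\tilde v_n\in\mathcal C$, because $G\tilde v_n=(1-\theta_n)Gv+\theta_nGv'$. Moreover
$$\|\tilde v_n-(1-\theta_n)v-\theta_nv'\|_\infty\to0.$$
For a large fixed $n$ we thus have $|\tilde v_n|\le\beta$ and $J(\tilde v_n)<M$. On some ball $B(x_0,r)$ we also have $|\tilde v_n|=|v'|\le t$. So $\tilde v_n$ is admissible for $V(\beta',t)$, which proves the claim.

*Step 3: choice of the bound.* Let $s_n=s+2^{-n}(s_0-s)$. Starting from $\beta_0$, we construct continuous functions $\beta_n\ge s_n$, equal to $s_n$ near $x_0$, such that
$$V(\beta_n,s_n)<V(\beta_n,s)-\lambda(s_n-s).\tag{15}$$
Given $\beta_n$, convexity yields
$$V(\beta_n,s_{n+1})<M:=V(\beta_n,s)-\lambda(s_{n+1}-s).$$
Set
$$\beta_{n+1}(x)=\beta_n(x)-(s_n-s_{n+1})\,\chi(|x-x_0|/r_n).$$
By Step 2 we can take $r_n$ so small that $\beta_n=s_n$ on $B(x_0,r_n)$ and $V(\beta_{n+1},s_{n+1})<M$. We also require $r_n\le r_{n-1}/2$ when $n\ge1$. Since $V(\beta_n,s)\le V(\beta_{n+1},s)$, (15) holds for $n+1$.

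The sequence $\beta_n$ converges uniformly to a continuous function $\beta\ge s$, with $\beta(x_0)=s$ and
$$0\le\beta_n-\beta\le(s_n-s)1_{B(x_0,r_n)}.\tag{16}$$

*Step 4: conclusion.* The problem with bounds $\pm\beta$ satisfies $(S)$ with $\hat v=0$. Its value is $J(\bar v)=V(\beta,s)\ge V(\beta_n,s)$. By (15) there are $v_n\in\mathcal C$ with
$$|v_n|\le\beta_n,\qquad J(v_n)<J(\bar v)-\lambda(s_n-s).$$
Suppose that $q\in L^1(\Omega)$ is a multiplier. We use the convexity of $J$ and (6), then (7) for the truncation of $v_n$ at $\pm\beta$, together with (16):
$$J(v_n)-J(\bar v)\ge\int(q+N\bar v)(v_n-\bar v)\,dx\ge-(s_n-s)\int_{B(x_0,r_n)}|q+N\bar v|\,dx.$$
The last integral therefore exceeds $\lambda$ for every $n$. This is impossible since $r_n\to0$. ∎

## 4. Applications

**Example 4.1.** Let $\psi_1,\psi_2\in C^1(\overline\Omega)$, with $\psi_1<\psi_2$ on $\Gamma$ and $K\ne\emptyset$. Near a point where $\psi_1<\psi_2$ one can add a small bump of suitable sign to any element of $K$, so $E=\{\psi_1=\psi_2\}$. On this set every $y\in K$ has gradient $\nabla\psi_1$, hence $\Sigma=\emptyset$. By Theorem 2.2 (ii), under $(S)$ every multiplier is integrable, whatever the shape of the set where the obstacles touch.

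We now turn to equality constraints. Let $F\subset\Omega$ be compact and let
$$K=K_F=\{y\in Y:y=0\text{ on }F\},$$
so that $E=F$. In $(C)$ we may take $y_0=0$, replace $A$ by $\Delta$, and assume $\nabla y_1(x)\ne0$. It is then enough to make $\Delta y$ close to a *constant* near $x$, since replacing $y$ by $y-cy^2$ for a suitable number $c$ cancels that constant.

**Example 4.2.** Condition $(C)$ holds in the following cases.

- *$F$ is the closure of an arbitrary open set.* Here $\Sigma=\emptyset$.
- *$F$ is a compact $C^2$ submanifold without boundary, of any codimension.* The vector $\nabla y_1(x)$ is normal to $F$, so it is the gradient at $x$ of a function in $C_c^2(\Omega)$ vanishing on $F$.
- *$F$ is a finite union of simplices.* Near $x$ the set $F$ is a cone with vertex $x$, and $\nabla y_1(x)$ is orthogonal to its rays. We take for $y$ the function $z\mapsto\nabla y_1(x)\cdot(z-x)$ times a cutoff.

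For hypersurfaces with bounded curvature the exact threshold is the little Zygmund class, that is, the class of uniformly smooth functions in the sense of [14].

**Theorem 4.3.** *Let $F\subset\Omega$ be a compact $C^{1,1}$ hypersurface without boundary and let $K=K_F$. Problem (5) has an integrable adjoint state for all data satisfying $(S)$ if and only if $F$ is locally, in orthonormal coordinates, the graph $x_d=\gamma(x')$ of a $C^{1,1}$ function such that*
$$\omega(\nabla\gamma;x',r)=o(r)\quad\text{as }r\to0,\text{ locally uniformly in }x'.\tag{17}$$

**Proof.** By Theorem 3.3 we have to show that $(C)$ is equivalent to (17). Fix a local $C^{1,1}$ graph representation and a point $x$ of the graph. Choose $w\in K_F$ equal to $x_d-\gamma(x')$ near a small closed ball $Q$ centered at $x$. The gradients at $x$ of elements of $K_F$ are multiples of $\nabla w(x)$, so only $y_1=w$ matters in $(C)$.

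Assume $(C)$ and take the corresponding $y$ with $\varepsilon<1/4$. Near $x$ we have $\partial_dy\ge1/2$. Let $h=-\nabla'y/\partial_dy$ and $X(x')=(x',\gamma(x'))$, so that $\nabla\gamma=h\circ X$. By (3) and (4),
$$\omega(h;\cdot,r)\le C\varepsilon r+o(r)$$
uniformly near $x$, where $C$ depends only on $d$ and the Lipschitz constant of $\gamma$. The approximating affine maps have slope $O(r^{-1/2})$, because $h$ is $\frac12$-Hölder. The map $X$ is Lipschitz, and it is affine up to $O(r^2)$ on balls of radius $r$. Hence $\omega(\nabla\gamma;\cdot,r)\le C\varepsilon r+o(r)$ uniformly near the projection of $x$. Since $x$ and $\varepsilon$ are arbitrary, compactness gives (17).

Conversely, assume (17). Integrating along segments, we see that $\gamma$ is within $o(r^2)$ of a quadratic polynomial on balls of radius $r$, locally uniformly. Let $\gamma_j=\rho_{t_j}*\gamma$, with the kernel now taken in $d-1$ variables. Let $\zeta$ be a smooth function supported in $Q$ and equal to $1$ near $x$. For large $n$, put
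$$g_j=\zeta(\gamma_j-\gamma_{j-1})\quad(j>n),\qquad g_j=0\quad(j\le n),\qquad e_j=0.$$
Because of the vanishing moments of $\rho$, Lemma 3.1 applies to $w$ with $\varepsilon=\varepsilon_n$, where $\varepsilon_n\to0$. The function
$$y=\zeta\,(x_d-\gamma_n)-\sum_ju_j$$
belongs to $Y$. It vanishes on $F$, since $u_j=g_j$ there. As $n\to\infty$, $\nabla y(x)$ tends to $\nabla w(x)$, while $\Delta y$ differs from a continuous function by at most $C\varepsilon_n$. By the observation preceding Example 4.2, $(C)$ holds. ∎

**Example 4.4.** Let $d=2$. If $F$ is a circle or the boundary of a square, Example 4.2 shows that $(S)$ always yields an integrable adjoint state. Now round the corners of the square by circular arcs of radius $R$. At the junction of a side and an arc, $\gamma'(t)=\max(t,0)/R+O(|t|^3)$, and (17) fails. By Theorem 3.3 (b), for every $N>0$ there are a smooth target $z_d$ and a continuous positive bound $\beta$ such that the problem
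$$\min\Big\{\tfrac12\|y-z_d\|_{L^2}^2+\tfrac N2\|v\|_{L^2}^2:\ y=Gv,\ |v|\le\beta,\ y=0\text{ on }F\Big\}$$
has no integrable adjoint state, although $v=0$ is strictly feasible. For this same problem the coupled condition (8) has solutions, and all of them are integrable by Theorem 2.2. So the coupled condition of [2] cannot in general be replaced by the decoupled one, even when the measure is a function.

**Remark 2.** The bound $\beta$ constructed in Theorem 3.3 (b) is smooth outside one point, but it is not constant. We have not determined whether the failure of $(C)$ can always be detected with constant control bounds.
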